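# Differentially Private Submodular Maximization via Sweeping Lipschitz Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $k$ out of $d$ items to maximize a private monotone submodular function costs an additive loss of roughly $k/\varepsilon$ if running time is no concern. In polynomial time, the best known loss for general low-sensitivity objectives has been $\tilde O(k^{3/2}/\varepsilon)$ since 2017. We close this gap up to logarithmic factors, in three steps. First, we give a mechanism, resembling the Lipschitz mechanism of Shekelyan and Loukides, for scores that shrink as items are selected. Second, we show that on a smoothed objective its privacy cost is governed by a polylogarithmic number of rounds, however many items each round selects. Third, we obtain a polynomial-time $(\varepsilon,\delta)$-differentially private mechanism with expected value $(1-1/e-\gamma)\mathrm{OPT}-\tilde O(k/(\gamma^2\varepsilon))$, for every matroid of rank $k$ and every $\gamma>0$.

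## 1 Introduction

Consider a public set $E$ of $d$ items and a public loopless matroid of rank $k\ge1$ on $E$. The simplest example allows every set of at most $k$ items. A private data object $\hat x$ determines an objective $f=f_{\hat x}:2^E\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. The objective is monotone and submodular: the marginal value $f(e\mid S)=f(S+e)-f(S)$ is nonnegative and nonincreasing in $S$. Given oracles for $f$ and for independence, we want an independent set whose value is close to the maximum $\mathrm{OPT}$. Feature selection and data summarization are typical applications [12].

Two data objects are *neighbors* if they differ in one user. We assume nothing about how users enter the objective, apart from a bound on their influence.

**Definition 1.1 (sensitivity).** The objective has sensitivity $\Delta$ if $|f_{\hat a}(S)-f_{\hat b}(S)|\le\Delta$ for all neighbors $\hat a,\hat b$ and all $S\subseteq E$. We rescale so that $\Delta=1$.

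**Definition 1.2 ($(\varepsilon,\delta)$-DP).** A mechanism with output $Y$ is $(\varepsilon,\delta)$-DP if $\Pr[Y\in\mathcal Y\mid\hat a]\le e^\varepsilon\Pr[Y\in\mathcal Y\mid\hat b]+\delta$ for all neighbors and all events $\mathcal Y$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

The exponential mechanism [11] over all independent sets loses $O(k\log d/\varepsilon)$, but takes exponential time. The efficient alternative of Mitrovic et al. [12], which we call PEELING, makes $k$ private greedy choices and composes them. Composition multiplies the loss by $\sqrt k$. This factor is known to be avoidable for *decomposable* objectives, where each user contributes a separate monotone submodular function [9, 4]. To our knowledge, it has been open whether bounded sensitivity alone suffices. We show that it does. Our contributions are the following.

**I. Sweeping Lipschitz mechanism.** For top-$k$ selection, Shekelyan and Loukides [15] perturb each score once and derive privacy from one property of the noise distribution $F$: the function $\log(1-F)$ is $1$-Lipschitz. The rate at which we select an item while a threshold sweeps downward can be written as $1-F$ for such an $F$. The Lipschitz property here does two jobs. It limits how much a user can change a rate, and it limits how much a rate can grow from one round to the next.

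**II. Privacy without composition over items.** Because rates grow slowly, a user can influence the items of the next round only about as much as those of the current round. For a smoothed objective, the total squared influence of a user on the items of *any* set is bounded independently of its size. Hence a round that selects many items costs little more than a round that selects one.

**III. Near-optimal loss in polynomial time.** The resulting mechanism, SMOOTHED, compares with earlier work as follows.

| Mechanism | Objective | Constraint | Ratio | Additive loss | Polynomial time |
|---|---|---|---|---|---|
| Exponential [11] | general | matroid | $1$ | $\tilde O(k/\varepsilon)$ | no |
| Gupta et al. [9] | decomposable | cardinality | $1-1/e$ | $\tilde O(k/\varepsilon)$ | yes |
| PEELING [12] | general | cardinality | $1-1/e$ | $\tilde O(k^{3/2}/\varepsilon)$ | yes |
| PEELING [12] | general | matroid | $1/2$ | $\tilde O(k^{3/2}/\varepsilon)$ | yes |
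| SMOOTHED (new) | general | matroid | $1-1/e-\gamma$ | $\tilde O(k/(\gamma^2\varepsilon))$ | yes |

We use the following notation.

| Notation | Meaning |
|---|---|
| $\log$, $x_+$ | natural logarithm, $\max\{x,0\}$ |
| $S+e$, $S-e$ | $S\cup\{e\}$, $S\setminus\{e\}$ |
| $g(e\mid S)$ | $g(S+e)-g(S)$, which is $0$ if $e\in S$ |
| $T$, $\gamma$ | an integer $T\ge2$, and $\gamma=1/T$ |
| $\tilde O$ | hides polylogarithmic factors in $d$, $1/\delta$, $1/\gamma$ |

## 2 Sweeping Lipschitz Mechanism for Discrete Selection

Let $F$ be the standard exponential distribution function, so that $1-F(x)=\min\{1,e^{-x}\}$.

**Definition 2.1 (SWEEP).** The input is a monotone submodular function $h:2^E\to\mathbb R$, reals $U\ge0$ and $L>0$, and positive integers $q,R$. Each item $e$ draws one independent noise term $Z_e\sim F$.

Time runs through rounds $t=1,\dots,R$, where round $t$ is the interval $[t-1,t)$. Let $X(s)$ be the set of items that have *arrived* by time $s$, and let $A$ be the set of items *accepted* so far. Both start empty. An item $e$ is *live* if $e\notin A$ and $A+e$ is independent. Define scores and thresholds by
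$$m_1(e)=h(e\mid\emptyset),\qquad m_{t+1}(e)=\int_{t-1}^{t}h(e\mid X(s))\,ds,$$
$$u_1(e)=U+L,\qquad u_{t+1}(e)=\min\{m_{t+1}(e),U\}+L,\qquad \ell_t=(U+L)\,e^{\gamma(q+1-t)/q}.$$
If $e$ is live at the start of round $t$, its rate throughout that round is
$$\mu_t(e)=1-F\Big(q\log\frac{\ell_t}{u_t(e)}\Big)=\min\Big\{1,\Big(\frac{u_t(e)}{\ell_t}\Big)^q\Big\}.$$
Otherwise $\mu_t(e)=0$. Item $e$ arrives when the time integral of its rate reaches $Z_e$, and it is accepted if it is live at that moment. The *transcript* lists all arrivals with their times.

Items that arrive and are rejected stay in $X$ and continue to lower the scores. An item that has arrived is not live, and an item that is not live never becomes live again. Since $F$ is memoryless, the following holds given the transcript before round $t$: items that have not yet arrived do so independently during the round, at the constant rates $\mu_t(e)$.

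**Lemma 2.2 (Lipschitz rates).**

(i) $m_{t+1}(e)\le m_t(e)$, $u_{t+1}(e)\le u_t(e)$, and $\mu_{t+1}(e)\le e^\gamma\mu_t(e)$.

(ii) Let primes denote the quantities computed from another function $h'$ along the same transcript. Then $\mu_1=\mu_1'$, and every item live at the start of round $t\ge2$ satisfies
$$|\log\mu_t(e)-\log\mu_t'(e)|\le\frac qL\,|m_t(e)-m_t'(e)|.$$

*Proof.* The set $X(s)$ grows, so marginal values decrease. This gives the first two claims of (i). Consequently the argument of $F$ drops by at most $q\log(\ell_t/\ell_{t+1})=\gamma$ per round. The function $\log(1-F)$ is nonincreasing and $1$-Lipschitz, which gives the third claim.

For (ii), the transcript determines which items are live, and $u_1$ does not depend on $h$. Finally, $m\mapsto\log(\min\{m,U\}+L)$ is $1/L$-Lipschitz on $m\ge0$. ∎

Scores are one round old when they are used, and items of the same round may make each other worthless. The slow growth of the rates shows that this wastes little. Define the *gain* of an item arriving at time $s$ as $h(e\mid X(s-))$, and let
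$$\Sigma=\mathbb E\sum_{t=1}^R\sum_e\mu_t(e)m_t(e),\qquad \Sigma_1=\sum_e\mu_1(e)m_1(e).$$

**Lemma 2.3 (stale scores).**

(i) $\mathbb E\sum_{a\in A}m_{t(a)}(a)\le\Sigma$, where $A$ is the final accepted set and $t(a)$ is the round in which $a$ arrives.

(ii) The expected total gain of all arriving items is at most $\Sigma$.

(iii) The expected total gain of the accepted items is at least $e^{-\gamma}\Sigma-\Sigma_1$.

*Proof.* Given the past, $e$ arrives in round $t$ with probability at most $\mu_t(e)$. This proves (i).

The expected gain of $e$ in round $t$ is
$$\mathbb E\int_{t-1}^t\mu_t(e)\,h(e\mid X(s))\,ds=\mathbb E\,\mu_t(e)m_{t+1}(e),$$
because the integrand vanishes once $e$ has arrived. Together with $m_{t+1}\le m_t$, this proves (ii).

For accepted items the integrand has the extra factor $\mathbf 1[e\text{ live at time }s]\ge\mathbf 1[e\text{ live at time }t]$. Lemma 2.2(i) gives, for $t<R$,
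$$\mu_t(e)\,\mathbf 1[e\text{ live at time }t]\ge e^{-\gamma}\mu_{t+1}(e).$$
The expected accepted gain in round $t$ is therefore at least $e^{-\gamma}\,\mathbb E\sum_e\mu_{t+1}(e)m_{t+1}(e)$. Summing over $t<R$ gives $e^{-\gamma}(\Sigma-\Sigma_1)$, which implies (iii). ∎

## 3 Smoothed Lipschitz Mechanism for Submodular Maximization

### 3.1 Smoothed Objective

The privacy of SWEEP depends on the following measure of the difference between neighboring objectives.

**Definition 3.1 (energy).** A set function $g$ has *energy at most $B$* if every set $S$ satisfies
$$\sum_{e\in S}\big(g(S)-g(S-e)\big)^2\le B.$$

In particular $g(e\mid S)^2\le B$ for all $e$ and $S$. A function bounded by $1$ can have energy of order $d$. Subsampling removes this dependence on $d$.

Let $\bar E=E\times\{1,\dots,T\}$, and let $\pi:\bar E\to E$ be the projection. A *mask* is a random set $W\subseteq\bar E$ that contains each element independently with probability $\gamma$. Draw independent masks $W_1,\dots,W_N$, where
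$$N=\big\lceil18d^4T^4\big(dT+\log(8T/\delta)\big)\big\rceil .$$
For $g:2^E\to\mathbb R$ and $S\subseteq\bar E$, define
$$\tilde g(S)=T\,\mathbb E_W\,g(\pi(S\cap W)),\qquad \hat g(S)=\frac TN\sum_{i=1}^Ng(\pi(S\cap W_i)).$$
Both maps are linear in $g$. Both preserve the class of monotone submodular functions, and $\hat g$ does so for every outcome of the masks.

**Lemma 3.2 (smoothing).** Fix $g:2^E\to[-1,1]$. With probability at least $1-\gamma\delta/4$ over the masks, $|\hat g-\tilde g|\le\gamma/(3d^2)$ everywhere and $\hat g$ has energy at most $4T$.

*Proof.* By Hoeffding's inequality and a union bound over all $S\subseteq\bar E$, the first claim fails with probability at most
$$2\cdot2^{dT}\exp\big(-N/(18d^4T^4)\big)\le\gamma\delta/4.$$

Fix $S$ and put $\varphi(W)=g(\pi(S\cap W))$. For $e\in S$, let
$$\partial_e=\mathbb E[\varphi\mid e\in W]-\mathbb E[\varphi\mid e\notin W].$$
Then $\tilde g(S)-\tilde g(S-e)=T\gamma\,\partial_e=\partial_e$. The functions $\chi_e=(\mathbf 1[e\in W]-\gamma)/\sqrt{\gamma(1-\gamma)}$ are orthonormal, and $\mathbb E\,\varphi\chi_e=\sqrt{\gamma(1-\gamma)}\,\partial_e$. Bessel's inequality and $|\varphi|\le1$ give
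$$\sum_{e\in S}\partial_e^2\le\frac1{\gamma(1-\gamma)}\le2T.$$
When the first claim holds, the vector $(\hat g(S)-\hat g(S-e))_{e\in S}$ thus has Euclidean norm at most $\sqrt{2T}+\frac{2\gamma}{3d^2}\sqrt{dT}\le2\sqrt T$. ∎

### 3.2 Submodular Maximization

Set $\lambda=\log(4/\delta)$ and
$$q=T\lceil12\log(dT)\rceil,\qquad R=2q+\lceil qT\log(1+kT)\rceil,\qquad L_0=\frac{23q}{\varepsilon}\sqrt{T(1+\log d)\,\lambda\,(TR+\lambda)}.$$

We use *swap rounding* [6]. Given bases $A_1,\dots,A_T$, it outputs a random base $Y$ in polynomial time, using only the matroid. For every submodular $f$ it satisfies $\mathbb Ef(Y)\ge\mathbb Ef(Q)$, where $Q$ contains each $e$ independently with probability $\gamma\,|\{j:e\in A_j\}|$.

**Definition 3.3 (SMOOTHED).**

1. Draw the masks, which define $\hat f$.
2. Let $M=\max_ef(\{e\})$ and $\hat M=(M+\mathrm{Laplace}(2/\varepsilon))_+$. Set $U=T\hat M$ and $L=L_0+\hat M/k$.
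3. Let $S_0=\emptyset$. For $j=1,\dots,T$, run SWEEP with fresh noise on
$$h_j(X)=\hat f\big(S_{j-1}\cup(X\times\{j\})\big).$$
Let $X_j$ be the arrived items and $A_j$ the accepted ones. Set $S_j=S_{j-1}\cup(X_j\times\{j\})$.
4. Extend each $A_j$ to a base by a fixed rule, apply swap rounding, and output the result $Y$.

The mechanism runs in polynomial time (Appendix A.1).

## 4 Differential Privacy Guarantees

The next lemma is the reason that no composition over items is needed. It moves the energy bound from the items in a set to the items about to join it.

**Lemma 4.1 (influence in one round).** Let $g:2^E\to\mathbb R$ have energy at most $B>0$. Let $X(s)$, $0\le s\le1$, start from any set, and let absent items join independently at constant rates $\mu(e)\in[0,1]$. Put
$$I(S)=\sum_e\mu(e)\,g(e\mid S)^2,\qquad J=\int_0^1I(X(s))\,ds,\qquad K=B(1+\log d).$$
Then $\mathbb E\exp(J/(2K))\le2$.

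*Proof.* Fix $s>0$. For $e\notin X(0)$, let $c_e=\mathbb E\,g(e\mid X(s)-e)^2$. The event $e\in X(s)$ is independent of $X(s)-e$. Hence
$$\mathbb E\,g(e\mid X(s))^2=e^{-s\mu(e)}c_e,$$
$$\mathbb E\big[\mathbf 1[e\in X(s)]\,(g(X(s))-g(X(s)-e))^2\big]=(1-e^{-s\mu(e)})\,c_e.$$
By the energy bound, the quantities in the second line sum to at most $B$. Since $xe^{-x}\le1-e^{-x}$, it follows that $s\,\mathbb EI(X(s))\le B$. Also $I\le dB$ always. So, for every starting set,
$$\int_0^1\mathbb EI(X(s))\,ds\le B\int_0^1\min\{d,1/s\}\,ds=K.\tag{1}$$

We finish with Khas'minskii's moment argument [10]. For each integer $i\ge1$,
$$\mathbb EJ^i=i!\int_{0<s_1<\dots<s_i<1}\mathbb E\prod_{a=1}^iI(X(s_a))\,ds_1\cdots ds_i.$$
The process is Markov and time-homogeneous. Conditioned on the process up to time $s_{i-1}$, inequality (1) bounds the integral over $s_i$ by $K$. Repeating this gives $\mathbb EJ^i\le i!\,K^i$. Therefore $\mathbb E\exp(J/(2K))\le\sum_{i\ge0}2^{-i}=2$. ∎

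**Theorem 4.2.** SMOOTHED is $(\varepsilon,\delta)$-DP.

*Proof.* Let $f,f'$ be the objectives of two neighbors. We release the masks, the Laplace-perturbed value of $M$, and all $T$ transcripts. Step 4 is post-processing of this release. It suffices to show that, under $f$, the log-likelihood ratio of the release exceeds $\varepsilon$ with probability at most $\delta$.

The masks contribute nothing to this ratio. The Laplace step contributes at most $\varepsilon/2$, because $M$ has sensitivity $1$. By Lemma 3.2, $\hat f-\hat f'$ has energy at most $B=4T$, except with probability $\delta/4$. Fix such masks and fix $\hat M$.

Along any common transcript, $g_j=h_j-h_j'$ also has energy at most $B$, since the sum in Definition 3.1 only loses terms. Put $K=B(1+\log d)$ and $\eta=q/L_0$. The choice of $L_0$ ensures
$$\eta^2\le\frac{\varepsilon^2}{128K\lambda(TR+\lambda)}.\tag{2}$$

*Step 1: the total squared influence is small.* For a live item, let $r_t(e)=\log(\mu_t(e)/\mu_t'(e))$. Let $V$ be the sum of $\mu_t(e)r_t(e)^2$ over all sweeps, rounds and live items. First rounds contribute zero. In sweep $j$, Lemma 2.2(ii) and Jensen's inequality give
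$$r_{t+1}(e)^2\le\eta^2\int_{t-1}^tg_j(e\mid X(s))^2\,ds\le\eta^2B.\tag{3}$$
By Lemma 2.2(i), $\mu_{t+1}\le2\mu_t$. Hence
$$\sum_e\mu_{t+1}(e)r_{t+1}(e)^2\le2\eta^2J_{j,t},$$
where $J_{j,t}$ is the variable $J$ of Lemma 4.1 for round $t$ of sweep $j$.

That lemma applies to each round conditionally on the past, so $\mathbb E\exp(\sum_{j,t}J_{j,t}/(2K))\le2^{TR}$. By Markov's inequality and (2), except with probability $e^{-\lambda}=\delta/4$,
$$V\le4\eta^2K(TR+\lambda)\le\frac{\varepsilon^2}{32\lambda}.\tag{4}$$

*Step 2: small squared influence gives small privacy loss.* Consider one live item in one round, with rates $\mu$ and $\mu'=\mu e^{-r}$. Let $b\in\{0,1\}$ indicate whether it arrives in the round. Let $\tau\le1$ be the time it waits in the round. Its log-likelihood ratio is
$$\xi=rb-\mu\tau(1-e^{-r}).$$

Let $\alpha=4\lambda/\varepsilon\ge1$. By (2) and (3), $\alpha|r|\le4/\sqrt{128}<1$. Write
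$$\alpha\xi=\big[\alpha rb-\mu\tau(e^{\alpha r}-1)\big]+\mu\tau\big[(e^{\alpha r}-1-\alpha r)+\alpha(e^{-r}-1+r)\big].$$
The first bracket is the log-likelihood ratio of rate $\mu e^{\alpha r}$ against rate $\mu$, so its exponential has mean $1$. The remaining term is at most $2\alpha^2\mu r^2$, because $e^x-1-x\le x^2$ for $|x|\le1$. Thus $\mathbb Ee^{\alpha\xi}\le\exp(2\alpha^2\mu r^2)$.

Let $\mathcal L$ be the log-likelihood ratio of all transcripts. It is the sum of the terms $\xi$. Given the past, the items of a round are independent, and their values $\mu,r$ are determined. Conditioning round by round gives $\mathbb E\exp(\alpha\mathcal L-2\alpha^2V)\le1$. Therefore
$$\Pr\big[\mathcal L>\varepsilon/2\text{ and (4) holds}\big]\le\exp\Big(-\frac{\alpha\varepsilon}2+\frac{2\alpha^2\varepsilon^2}{32\lambda}\Big)=e^{-\lambda}=\frac\delta4.$$
The three failure probabilities sum to less than $\delta$. ∎

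## 5 Theoretical Comparison

### 5.1 Utility Loss Bounds for Smoothed vs Peeling

**Theorem 5.1.** The output of SMOOTHED is a base, and
$$\mathbb Ef(Y)\ge\Big(1-\frac1e-13\gamma\Big)\mathrm{OPT}-O\Big(\frac{k\,\log^{5/2}(d/\gamma)\,\log(1/\delta)}{\gamma^2\,\varepsilon}\Big).$$

*Proof.* There are no loops, so $M\le\mathrm{OPT}$. By submodularity $f\le dM$, so we may assume $M>0$. Apply Lemma 3.2 to $f/(dM)$. With probability at least $1-\gamma$,
$$|\hat f-\tilde f|\le\gamma M/(3d)\quad\text{everywhere}.\tag{5}$$
Fix such masks. Until the last step, expectations are over the remaining randomness. All marginal values of $\hat f$ are at most $TM$. We also use the following estimate, checked in Appendix A.2:
$$dTe^{-\gamma q}\le2dRe^{-\gamma q}\le\gamma.\tag{6}$$

*Step 1: a sweep is nearly greedy for its scores.* Call a sweep *good* if all $Z_e<q$ and no item arrives in a round with $u_t(e)\le e^{-\gamma}\ell_t$. In such a round the item has rate at most $e^{-\gamma q}$. By (6), a sweep fails to be good with probability at most $de^{-q}+dRe^{-\gamma q}\le\gamma$.

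A good sweep has three properties.

- Nothing arrives in round $1$, because $u_1=e^{-\gamma}\ell_1$.
- Every item live at the start of round $t$ has $u_t(e)\le e^\gamma\ell_t$. For $t\le q+1$ this follows from $u_t\le U+L\le\ell_t$. For larger $t$ we have $e^\gamma\ell_t=\ell_{t-q}$. A violating item would have had rate $1$ in each of the previous $q$ rounds, and would have arrived.
- The accepted set is a base. Indeed $U\le kTL$, so $\ell_t\le L$ in the last $q$ rounds. Live items have rate $1$ there, so none is live at the end.

Suppose sweep $j$ is good, and list $A_j$ as $a_1,\dots,a_k$ in order of arrival. An optimal base can be ordered as $o_1,\dots,o_k$ so that $o_i$ lies outside the span of $a_1,\dots,a_{i-1}$. To see this, choose $o_k,o_{k-1},\dots$ in turn by the augmentation axiom.

Then $o_i$ is live at the start of round $t_i=t(a_i)\ge2$. Hence $u_{t_i}(a_i)\ge e^{-2\gamma}u_{t_i}(o_i)$. Clipping at $U$ removes at most $T(M-\hat M)_+$ from a score, so
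$$m_{t_i}(a_i)\ge e^{-2\gamma}m_{t_i}(o_i)-2\gamma L-T(M-\hat M)_+.\tag{7}$$

*Step 2: progress of one sweep.* The item $o_i$ has not arrived before round $t_i$. By submodularity,
$$m_{t_i}(o_i)\ge\hat f\big((o_i,j)\mid S_j-(o_i,j)\big).$$
For $\tilde f$, the definition and submodularity give
$$\sum_i\tilde f\big((o_i,j)\mid S_j-(o_i,j)\big)\ge\mathbb E_W\sum_if\big(o_i\mid\pi(S_j\cap W)\big)\ge\mathrm{OPT}-\gamma\tilde f(S_j).$$
Put $P_j=(1-\gamma)\mathrm{OPT}-\gamma\hat f(S_j)$, which is at most $\mathrm{OPT}$. By (5), $\sum_im_{t_i}(o_i)\ge(P_j)_+$. With (7), a good sweep thus satisfies
$$\sum_{a\in A_j}m_{t(a)}(a)\ge P_j-2\gamma\,\mathrm{OPT}-2\gamma kL-kT(M-\hat M)_+.$$
In every other sweep the left side is at least $0\ge P_j-\mathrm{OPT}$.

Let $y_j=\gamma\,\mathbb E\hat f(S_j)$. Let $\Sigma^{(j)}$ be the quantity $\Sigma$ of sweep $j$, averaged over $\hat M$ and the earlier sweeps. We have $\mathbb E(M-\hat M)_+\le1/\varepsilon$ and $\mathbb E\hat M\le\mathrm{OPT}+1/\varepsilon$. Lemma 2.3(i) now gives
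$$\Sigma^{(j)}\ge(1-6\gamma)\mathrm{OPT}-y_j-\mathcal E,\qquad\text{where }\mathcal E=2\gamma kL_0+2kT/\varepsilon.$$
The right side is at most $\mathrm{OPT}$, and $\Sigma^{(j)}\ge0$. By (6), every sweep has $\Sigma_1\le de^{-\gamma q}TM\le\gamma\,\mathrm{OPT}$. Let $G_j$ be the expected gain of the accepted items in sweep $j$. Lemma 2.3(iii) yields
$$G_j\ge D-y_j,\qquad\text{where }D=(1-8\gamma)\mathrm{OPT}-\mathcal E.\tag{8}$$
The expected gain of all arriving items is $(y_j-y_{j-1})/\gamma$. Lemma 2.3(ii) and (iii) therefore give
$$\frac{y_j-y_{j-1}}\gamma\ \ge\ G_j\ \ge\ e^{-\gamma}\,\frac{y_j-y_{j-1}}\gamma-\gamma\,\mathrm{OPT}.\tag{9}$$

*Step 3: combining the sweeps.* If $D<0$, the bound (10) below is trivial, so let $D\ge0$. By (8) and the left half of (9), $D-y_j\le(D-y_{j-1})/(1+\gamma)$. Since $y_0=0$ and $(1+\gamma)^{-T}\le(1+\gamma)/e$,
$$y_T\ge(1-1/e-\gamma)D.$$

Let $\bar A=\bigcup_jA_j\times\{j\}$. Removing the rejected items can only increase the gains of the accepted ones, so $\mathbb E\hat f(\bar A)\ge\sum_jG_j$.

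An item that lies in $c$ of the sets $A_j$ belongs to $\pi(\bar A\cap W)$ with probability $1-(1-\gamma)^c\le c\gamma$, independently of other items. Swap rounding and monotonicity thus give $\mathbb Ef(Y)\ge\gamma\,\mathbb E\tilde f(\bar A)$. Using (5) and the right half of (9),
$$\mathbb Ef(Y)\ge e^{-\gamma}y_T-2\gamma\,\mathrm{OPT}\ge(1-1/e-12\gamma)\mathrm{OPT}-\mathcal E.\tag{10}$$

Removing the conditioning on (5) costs at most another $\gamma\,\mathrm{OPT}$. Finally, $\gamma q=O(\log(dT))$ and $TR=O(T^3\log^2(dT))$. Hence
$$\mathcal E=O\Big(\frac k\varepsilon\Big(T^2\log^{5/2}(dT)\sqrt\lambda+\sqrt T\log^{3/2}(dT)\,\lambda\Big)\Big),$$
which is within the claimed bound. ∎

Replacing $T$ by $13T$ gives the form in the abstract. For a cardinality constraint, PEELING has ratio $1-1/e$ and loss $O(k^{3/2}\log d\sqrt{\log(1/\delta)}/\varepsilon)$ [12]. Its guarantee is vacuous unless the average value $\mathrm{OPT}/k$ of an optimal item exceeds about $\sqrt k/\varepsilon$. For fixed $\gamma$, SMOOTHED needs only a polylogarithmic multiple of $1/\varepsilon$. For small $k$, PEELING has the better bound.

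### 5.2 Comparison with Lower Bounds

Even without privacy, no constant ratio above $1-1/e$ is possible with polynomially many value queries [13]. A loss linear in $k$ is necessary regardless of running time. Bounds of this kind are known [9, 5], and Appendix A.2 includes a short proof of the following form.

**Lemma 5.2.** Let $0<c\le1$ and $\beta=\frac k{d-k+1}+\frac\delta\varepsilon$. Suppose an $(\varepsilon,\delta)$-DP mechanism outputs at most $k$ items and achieves $\mathbb Ef(Y)\ge c\cdot\mathrm{OPT}-\mathcal E$ for all additive objectives of sensitivity $1$. Then
$$\mathcal E\ge\frac{ck}2\Big\lfloor\frac1\varepsilon\log\frac c{2\beta}\Big\rfloor.$$

So whenever $k/d$ and $\delta/\varepsilon$ are below a small constant, the loss in Theorem 5.1 is optimal up to polylogarithmic factors, for every sufficiently small fixed $\gamma$.

## 6 Related Work

The closest earlier result is that of Mitrovic et al. [12], who studied the model used here. Rafiey and Yoshida [14] reach the ratio $1-1/e$ for matroids under pure DP, with a loss that is a higher polynomial in $k$. Streaming [5] and knapsack [16] variants have also been studied.

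For decomposable objectives, Gupta et al. [9] avoid composition by observing that one user's marginal values are nonnegative and sum to at most one. This argument was extended to matroids [4], and pure DP was later obtained as well [8]. In our setting the difference of neighboring objectives can oscillate, so that telescoping sum gives no control. Lemmas 3.2 and 4.1 take its place.

The use of a single noise term per item and the aim of charging privacy to a subset as a whole come from Shekelyan and Loukides [15], whose Lipschitz condition our noise distribution also satisfies. Their scores are fixed and their guarantee is pure DP. They do not consider submodular objectives.

Our optimization tools have non-private origins. The outer loop is continuous greedy [3], in the decreasing-threshold form of Badanidiyuru and Vondrák [1]. Selecting many random items per round is the theme of low-adaptivity algorithms [2]. Slowly increasing sampling rates have been used for parallel set cover [7]. The exchange between present and absent items in Lemma 4.1 is a finite form of the Mecke identity for Poisson processes. What we add is that these devices together bound the privacy loss, with no structural assumption on a user's effect.

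## 7 Discussion

For monotone submodular maximization under a matroid constraint, efficiency does not force the $\sqrt k$ cost of composition. Bounded sensitivity gives the same loss as decomposability, up to polylogarithmic factors and an arbitrarily small constant in the ratio. The result is asymptotic: we have not optimized the constants or the running time, and we report no experiments.

Three questions remain. The proof bounds the influence $V$ only with high probability, so it does not give pure DP. It gives up $\gamma$ in the ratio, which PEELING does not need to do for cardinality constraints. Finally, the utility analysis uses monotonicity, and it would be useful to remove that assumption.

## A Appendix

### A.1 Implementation

We assume exact real arithmetic and exact sampling of the noise. Rates are constant within a round, so each arrival time solves a linear equation. The set $X(s)$ changes at most $d$ times per sweep, so each score is a finite weighted sum of marginal values. One evaluation of $\hat f$ takes $N$ evaluations of $f$.

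The mechanism therefore makes $O(NTd(d+R))$ value queries, and its running time is polynomial in $d$, $1/\gamma$ and $\log(1/\delta)$. Neither bound depends on the size of $\mathrm{OPT}$. The queries belonging to one round can be issued together, so there are only $O(TR)=O(\gamma^{-3}\log^2(d/\gamma))$ adaptive batches of value queries.

### A.2 Additional Proofs

*Proof of (6).* The first inequality holds because $R\ge T$. For the second, let $x=dT\ge2$. Then $q\le12x^2$ and $R\le q(3+x^2)\le24x^4$. Also $e^{-\gamma q}\le x^{-12}$. Hence
$$2dRe^{-\gamma q}/\gamma=2xRe^{-\gamma q}\le48x^{-7}<1.\qquad∎$$

*Proof of Lemma 5.2.* Each user names one item, and $f(S)$ counts the users who name an item of $S$. The empty data object shows that $\mathcal E\ge0$. Let $s=\lfloor\varepsilon^{-1}\log(c/(2\beta))\rfloor$. We may assume $s\ge1$.

Choose distinct items $e_1,\dots,e_k$ uniformly at random, and give each of them $s$ users. Then $\mathrm{OPT}=ks$.

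If the users of $e_i$ are removed, then $e_i$ is uniform among the $d-k+1$ items that nobody names. It is then selected with probability at most $k/(d-k+1)$. Restore these users by applying Definition 1.2 $s$ times. This gives
$$\Pr[e_i\in Y]\le e^{s\varepsilon}\frac k{d-k+1}+\delta\,\frac{e^{s\varepsilon}-1}{e^\varepsilon-1}\le e^{s\varepsilon}\beta\le\frac c2.$$
Thus $\mathbb Ef(Y)\le cks/2$ on average over the choice of items. For some choice, this forces $\mathcal E\ge cks/2$. ∎
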